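# The price of vague information about a location parameter for spherically symmetric distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** A $p$-dimensional location parameter of a spherically symmetric distribution, observed with $k$ residual coordinates, is believed but not known to lie in a closed set $K$. We ask how much quadratic risk must be given up on $K$ in order never to do worse than the usual estimator $X$. Suppose first that $K$, convex or not, has relative local width at most $\omega<1/2$ at every scale. Fix $1<\lambda<2(1-\omega)$ and let $p$ and $k$ be large. Then any estimator can be modified explicitly so that it dominates $X$ under all spherical laws with finite variance, while its loss on $K$ does not increase unless an $F_{p,k}$ variable exceeds $\lambda$. The bound $2(1-\omega)$ is sharp. Next, for star-shaped sets whose standard normal minimax risk is $o(p)$, we show that the unavoidable excess over that risk is $p\,\Pr(F_{p,k}>2)^{1+o(1)}$ as $p,k\to\infty$, whatever the set. With known variance this is $(2/e)^{p/2+o(p)}$. Finally, for any star-shaped set with minimax risk $p-G<p$, the excess is at most $C(p/G)e^{-cG^2/p}+2pe^{-k/90}$, with absolute constants $c$ and $C$.

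**Keywords** Fisher information · Mean width · Minimax estimate · Quadratic loss · Restricted parameter space · Spherically symmetric distribution · Star-shaped set · Vague information

## 1 Introduction

This paper compares two uses of the statement "$\theta\in K$": as a restriction that may be trusted, and as vague information that may be false. We show that in high dimension, for large classes of sets, the second use costs only exponentially little more than the first.

Let $(X,U)$ be spherically symmetric about $(\theta,0)$, where $\dim X=p$ and $\dim U=k\ge1$. All spherical laws are assumed to have a finite second moment and no atom at the center. The risk is $R(\theta,\delta)=E\|\delta-\theta\|^2$. Put

$$Z=X-\theta,\qquad S^2=\frac pk\|U\|^2,\qquad F=\frac{\|Z\|^2}{S^2}.$$

Under every spherical law, $F$ has the $F_{p,k}$ distribution. We also allow $k=\infty$, which means that $S^2=p$ and that the only law considered is $N_p(\theta,I)$.

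Let $K\subset\mathbb R^p$ be closed and nonempty. Write $R_N$ for the risk when $(Z,U)$ is standard normal. If $K$ is a restriction, the benchmark is

$$R^*(K)=\inf_\delta\sup_{\theta\in K}R_N(\theta,\delta).$$

If $K$ is vague information, we require $\delta$ to be *safe*: $R(\theta,\delta)\le R(\theta,X)$ for every $\theta\in\mathbb R^p$ and every spherical law. The *price* of this requirement is

$$\Pi_k(K)=\inf_{\delta\ \mathrm{safe}}\ \sup_{\theta\in K}R_N(\theta,\delta)-R^*(K).$$

The simplest case is $K=\{0\}$. The positive-part James–Stein estimator with the largest permitted constant dominates $X$ in the normal model, and it equals zero when $\|X\|^2/S^2$ is less than about 2. Its risk at the origin is thus governed by the tail of $F$ at 2. Sclove et al. (1972) discuss this link between shrinkage and preliminary tests. It turns out that the same tail governs very general sets.

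Bock (1982) and Kuriki and Takemura (2000) constructed minimax estimators shrinking toward convex polyhedra and toward convex sets with piecewise smooth boundary. Fourdrinier, Strawderman and Wells (2006), the starting point of this paper, made these estimators safe and treated restrictions alongside vague information. Those estimators use the projection onto $K$, and they leave $X$ unchanged when $X\in K$. They are not compared with $R^*(K)$.

Optimizing one risk subject to a bound on another goes back to Hodges and Lehmann (1952). Bickel (1983) studied doing well at a point, and Berger (1982) selected minimax estimators to suit prior beliefs. George (1986) shrank toward several subspaces at once, Zhou and Hwang (2005) found minimax estimators that threshold, and Leung and Barron (2006) bounded the risk of mixtures of projections. To our knowledge, the published literature contains no determination of the price for general sets.

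Section 2 builds a safe estimator shrinking toward a set of small local width. Section 3 uses it to make an arbitrary estimator safe when $p$ and $k$ are large, and Sect. 4 gives examples. In Sect. 5 we prove that

$$\Pi_k(K)=p\,\Pr(F_{p,k}>2)^{1+o(1)}$$

for star-shaped sets with $R^*(K)=o(p)$, as $\min(p,k)\to\infty$. Section 6 gives an exponential bound for all star-shaped sets by a different method. Section 7 contains comments.

## 2 Shrinkage toward a set of small width

Let $B(x,r)$ be the closed ball, $d(x)$ the distance from $x$ to $K$, and $\xi$ a uniform random unit vector. The width $w(A)=E\sup_{a\in A}\xi^{\mathrm T}a$ is translation invariant, and a ball of radius $r$ has width $r$. We say that $K$ satisfies $W(\omega,r_0)$ if

$$w(K\cap B(x,r))\le\omega r\quad\text{whenever } r\ge r_0\text{ and } B(x,r)\text{ meets }K.$$

Localized widths are familiar from the study of least squares (Chatterjee 2014).

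Assume $W(\omega,r_0)$ with $0\le\omega<1/2$ and $r_0\ge0$, and put $\gamma=(1-2\omega)/4$. Let $q(z)$ be a Borel choice of a point of $K$ nearest to $z$. The map $q$ may be discontinuous. As in Whitney's extension method, we average it at a scale proportional to the distance from $K$. Let $v_b(x)$ be the mean of $x-q(z)$ over $z\in B(x,b)$, and define

$$V(x,s)=\frac1s\int_s^{2s}v_b(x)\,db,\qquad \ell(x)=\frac{d(x)+r_0}{\gamma},\qquad v(x)=V(x,\ell(x)).$$

Set $v=0$ where $\ell=0$.

**Lemma 1** *The field $v$ is Lipschitz, $\|v\|\le5\ell$, and $\operatorname{div}v\ge3\gamma p-20/\gamma$ almost everywhere.*

*Proof* Let $s=\ell(x)>0$ and $b\ge s$. For $z\in B(x,b)$,

$$\|q(z)-x\|\le d(x)+2b\le(2+\gamma)b\le3b.$$

Hence $\|v_b(x)\|\le3b$ and $\|V\|\le5s$.

The field $x-V(x,s)$ is the convolution of $q$ with a dilate of a compactly supported Lipschitz kernel. So $V$ is $C^1$. Differentiating the average over a ball gives

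$$D_xV=I-\frac1s\int_s^{2s}\frac pb\,E\big[(q(x+b\xi)-x)\xi^{\mathrm T}\big]\,db .$$

This matrix has norm at most $1+3p$. Since $q(x+b\xi)\in K\cap B(x,(2+\gamma)b)$, its trace is at least $p(1-\omega(2+\gamma))\ge3\gamma p$. Also

$$\|\partial_sV\|=s^{-1}\|2v_{2s}-v_s-V\|\le20,\qquad\|\nabla\ell\|\le1/\gamma.$$

The chain rule gives the divergence bound and a bounded derivative on $\{\ell>0\}$. Since $\|v\|\le5\ell$, the field is Lipschitz everywhere.

The set $\{\ell=0\}$ is empty unless $r_0=0$, in which case it is $K$. Urysohn's inequality then shows that $K$ fills at most a fraction $\omega^p$ of any ball. So it has no density points and is null. □

Write $D(\delta)=\|\delta-\theta\|^2-\|Z\|^2$. Define

$$\delta_1=X-\eta\,\alpha\,v(X),\qquad \alpha=\frac{S^2}{S^2+\ell(X)^2}.\tag{1}$$

The next proof uses the reduction to uniform laws on spheres from Cellier and Fourdrinier (1995) and Fourdrinier et al. (2006).

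**Lemma 2** *Let $p\ge30/\gamma^2$, $k\ge2$ and $0<\eta\le\gamma/25$. Then $\|\delta_1-X\|\le\frac52\eta S$. Under every spherical law, $E\,D(\delta_1)\le-\eta\gamma E[\alpha S^2]$.*

*Proof* Lemma 1 gives $\|\alpha v\|\le\frac52S$ and $\|\alpha v\|^2\le25\alpha S^2$. It also gives $\|\nabla_x\alpha\|\,\|v\|\le10\alpha/\gamma$, so

$$\operatorname{div}_x(\alpha v)\ge(3\gamma p-30/\gamma)\alpha\ge2\gamma p\,\alpha .$$

For $k<\infty$, condition on the radius $\varrho=\|(Z,U)\|$. Then $X$ has density proportional to $t^{k/2-1}$ on $B(\theta,\varrho)$, where $t=t(x)=\varrho^2-\|x-\theta\|^2=\|U\|^2$. Regard $\alpha$ as a function of $(x,t)$. The Lipschitz field

$$\frac12\int_0^{t(x)}\alpha(x,s)\,v(x)\,s^{k/2-1}ds$$

vanishes on the boundary of the ball, so its divergence integrates to zero. Therefore

$$E[Z^{\mathrm T}\alpha v]=E\Big[\frac{t^{1-k/2}}2\int_0^t\operatorname{div}_x\{\alpha(X,s)v(X)\}\,s^{k/2-1}ds\Big]\ge2\gamma p\,E\Big[\frac{\alpha t}{k+2}\Big]\ge\gamma E[\alpha S^2].$$

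Here we used $\alpha(x,s)\ge\alpha(x,t)s/t$ for $s\le t$. For $k=\infty$, Stein's identity gives the same final bound. Thus $E\,D(\delta_1)\le(25\eta^2-2\eta\gamma)E[\alpha S^2]$, which proves the claim. □

## 3 Making an arbitrary estimator safe

We first record the tail behavior of $F$. For $1<\lambda\le3$, let

$$\kappa=\frac{pk}{p+k},\qquad\sigma^2=\frac{p+k}{\lambda p+k},\qquad\mathcal E(\lambda)=\frac{p+k}2\log\frac{\lambda p+k}{p+k}-\frac p2\log\lambda,$$

with the limiting values when $k=\infty$. We have $\mathcal E(1)=0$, $\mathcal E'(\lambda)=\kappa\sigma^2(\lambda-1)/(2\lambda)$ and $1/\lambda\le\sigma^2\le1$. It follows that

$$0\le\mathcal E'\le\kappa/2,\qquad\kappa/11\le\mathcal E(2)\le\kappa/6,\qquad\mathcal E(3)\le\kappa/2.\tag{2}$$

Let $P$ be the standard normal law of $(Z,U)$. Under $Q$, let $Z\sim N_p(0,\lambda\sigma^2I)$ and $U\sim N_k(0,\sigma^2I)$ be independent. Direct calculation gives

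$$\log\frac{dQ}{dP}=\mathcal E(\lambda)+\frac{(\lambda-1)\kappa}{2\lambda p}\big(\|Z\|^2-\lambda S^2\big).\tag{3}$$

On $\{F>\lambda\}$ we therefore have $dP\le e^{-\mathcal E(\lambda)}dQ$, so that

$$\Pr(F>\lambda)\le e^{-\mathcal E(\lambda)},\qquad E\big[\|Z\|^2\mathbf 1_{\{F>\lambda\}}\big]\le\lambda e^{-\mathcal E(\lambda)}E\|Z\|^2.\tag{4}$$

Both inequalities extend from $P$ to every spherical law, because radius and direction are independent.

Now fix $1<\lambda<2(1-\omega)$. Put $\epsilon=(2-2\omega-\lambda)/30$, and take $\eta=\epsilon/20$ in (1). Note that $\epsilon<1/30$ and $\eta\le\gamma/25$. Define

$$\mathcal C=\operatorname{conv}\big(K\cap B(X,\sqrt\lambda\,S)\big),\qquad A=\{\mathcal C\ne\emptyset,\ S\ge2r_0\}.$$

The compact convex set $\mathcal C$ is the hull of the part of $K$ inside the usual $F$ confidence ball. The next lemma shows that all its points are usually closer to $\theta$ than $X$ is, *whether or not $\theta\in K$*.

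**Lemma 3** *Let $\theta\in\mathbb R^p$ and $p\ge2$. Let $(Z,U)$ be uniform on the sphere of radius $\sqrt{p+k}$, or let $k=\infty$. There is an event $\Omega$ with $\Pr(\Omega^c)\le C/(\epsilon^3\kappa)$, where $C$ is absolute, such that:*

*(a) on $\Omega$, both $\|Z\|^2/p$ and $S^2/p$ lie in $[1-\epsilon,1+\epsilon]$;*

*(b) on $\Omega\cap A$, we have $D(a)\le-\epsilon p/2$ for every $a\in\mathcal C$.*

*Proof* The two variables in (a) have mean 1 and variances at most $2/p$ and $2/k$. Chebyshev's inequality handles (a). If $r_0>\sqrt p$, then (a) excludes $A$, and we are done.

Otherwise we also require, for each $r\in\{1,1+\epsilon,1+2\epsilon,\dots\}\cap[1,4]$, that

$$Z^{\mathrm T}(a-\theta)\le(\omega+\epsilon)\,r\sqrt p\,\|Z\|\quad\text{for all }a\in K\cap B(\theta,r\sqrt p).$$

A 1-Lipschitz function of $Z/\|Z\|$ has variance at most $1/(p-1)$. By $W(\omega,r_0)$, each requirement thus fails with probability at most $1/(\epsilon^2(p-1))$. This defines $\Omega$.

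On $\Omega$, let $a\in K\cap B(X,\sqrt\lambda S)$ and write $\|a-\theta\|=t\sqrt p$. Then $t\le3$. Suppose $t\ge1-\epsilon$. Using a grid value $r\in[t,t+\epsilon]$, we obtain

$$\lambda+2\epsilon\ge\frac{\|X-a\|^2}p\ge1-\epsilon+t^2-2\sqrt{1+\epsilon}\,(\omega+\epsilon)(t+\epsilon)\ge1+t^2-2\omega t-10\epsilon .$$

The right side is at least $2(1-\omega)-12\epsilon$, which contradicts the definition of $\epsilon$. So $t<1-\epsilon$, and $D(a)\le-\epsilon p/2$. Convexity of $D$ extends this to $\mathcal C$. □

Given any estimator $\delta_0(X,U)$, let $P_{\mathcal C}$ denote projection onto $\mathcal C$ and define

$$\delta=\begin{cases}P_{\mathcal C}\,\delta_0&\text{on }A,\\ \delta_1&\text{off }A.\end{cases}\tag{5}$$

This is measurable, since the support function of $\mathcal C$ is Borel in the data.

**Theorem 1** *Let $0\le\omega<1/2$ and $1<\lambda<2(1-\omega)$. There is $n_0=n_0(\omega,\lambda)$ with the following property. Let $n_0\le p$ and $n_0\le k\le\infty$, let $K$ satisfy $W(\omega,r_0)$, and let $\delta_0$ be any estimator. Then, simultaneously for all spherical laws, the estimator (5) satisfies:*

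*(a) $R(\theta,\delta)<R(\theta,X)$ for every $\theta\in\mathbb R^p$.*

*(b) If $\theta\in K$, then $\|\delta-\theta\|\le\|\delta_0-\theta\|$ whenever $F\le\lambda$ and $S\ge2r_0$.*

*(c) If $\theta\in K$, then*

$$R(\theta,\delta)\le R(\theta,\delta_0)+8e^{-\mathcal E(\lambda)}R(\theta,X)+E\big[(\|Z\|+\sqrt2S)^2\mathbf 1_{\{S<2r_0\}}\big].$$

*The last term vanishes when $r_0=0$.*

*Proof* In (b), the event $A$ occurs and $\theta\in\mathcal C$, so projection cannot increase the loss. For (c), note that $\|\delta-X\|\le\sqrt\lambda S$ always. On $\{F>\lambda\}$ the loss is therefore at most $4\|Z\|^2$, and (4) applies. On $\{S<2r_0\}$ it is at most $(\|Z\|+\sqrt2S)^2$.

For (a), condition on the radius. Rescaling $\theta$, $K$ and $r_0$ together, we may assume the setting of Lemma 3. On $\Omega\cap A$,

$$D(\delta_1)\ge-5\eta\|Z\|S\ge-10\eta p=-\epsilon p/2\ge D(\delta).$$

Off $A$ the two estimators agree. It remains to control $A\cap\Omega^c$.

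Put $Y=\|Z\|+S$ and $\rho=d(\theta)+r_0$. On $A$ we have $\rho\le2Y$ and $\|\delta-\theta\|^2\le2Y^2$. The even moments of $\|Z\|$ and $\|U\|$ are at most their standard normal counterparts, so $EY^8\le Cp^4$. By the Cauchy–Schwarz inequality,

$$E[D(\delta)-D(\delta_1)]\le\frac{E[2Y^2(p+4Y^2)\mathbf 1_{\Omega^c}]}{p+\rho^2}\le\frac{C'p^2}{p+\rho^2}\Pr(\Omega^c)^{1/2},$$

with $C'$ absolute. On $\Omega$ we have $\ell(X)\le(\rho+2\sqrt p)/\gamma$, and hence $\alpha S^2\ge\gamma^2p^2/(40(p+\rho^2))$. Lemma 2 now yields

$$E\,D(\delta)\le\frac{p^2}{p+\rho^2}\Big\{C'\Pr(\Omega^c)^{1/2}-\frac{\eta\gamma^3}{40}\Pr(\Omega)\Big\}.$$

By Lemma 3, this is negative once $p$ and $k$ exceed a number depending only on $\omega$ and $\lambda$. □

*Remark 1* The bound $2(1-\omega)$ cannot be increased. A subspace $K$ of dimension $\lfloor\omega^2p\rfloor$ satisfies $W(\omega,0)$. Let $\lambda>2(1-\omega)$, and let $\delta_0$ be a point of $K\cap B(X,\sqrt\lambda S)$ farthest from the origin whenever that set is nonempty. An estimator satisfying (b) for all $\theta\in K$ and all data must equal $\delta_0$ there, as we see by taking $\theta=\delta_0$. At $\theta=0$, under the standard normal law and as $p,k\to\infty$,

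$$\|\delta_0\|/\sqrt p\to\omega+\sqrt{\lambda-1+\omega^2}>1$$

in probability. So such an estimator is eventually not safe.

## 4 Examples

We use the fact that $w$ is at most the Gaussian width divided by $\sqrt{p-1}$.

*Example 1 (Model selection)* Let $K$ be a union of $M$ affine subspaces of dimension at most $s$. Gaussian concentration for the maximum over the $M$ pieces gives $W(\omega,0)$ with

$$\omega=\frac{\sqrt s+\sqrt{2\log M}}{\sqrt{p-1}}.$$

For vectors with at most $s$ nonzero coordinates, or at most $s$ constant pieces, $\log M\le s\log(ep/s)$. Theorem 1 then applies in high dimension when $s/p$ is below an absolute constant. If $s=o(p)$, any fixed $\lambda\in(1,2)$ is eventually allowed.

If $\delta_0$ is the best subset estimator, rule (5) reports it *unchanged* whenever $\|X-\delta_0\|^2\le\lambda S^2$. Its discontinuities play no role. One may equally start from the lasso or a Bayes rule. On $K$, the risk then increases by at most the fraction $8e^{-\mathcal E(\lambda)}$ of the risk of $X$, under every spherical law and at every noise level.

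*Example 2 (Low rank)* Let $K$ consist of the $p_1\times p_2$ matrices of rank at most $s$, with $p=p_1p_2$. Two points of $K\cap B(x,r)$ differ by a matrix of nuclear norm at most $2r\sqrt{2s}$. Hence $W(\omega,0)$ holds with $\omega=2\sqrt{2s}(\sqrt{p_1}+\sqrt{p_2})/\sqrt{p-1}$.

*Example 3 (Bounded sets)* Every compact $K$ satisfies $W(\omega,w(K)/\omega)$ for $\omega>0$. Here $r_0$ marks the noise level below which the information is too weak for (5) to rely on it.

## 5 The exact price

From now on $K$ is star-shaped. After a translation, this means that $tK\subset K$ for $0\le t\le1$. Convex sets and cones are included. The next lemma is the standard local entropy argument for such sets; see Neykov (2023) and Peng et al. (2026).

**Lemma 4** *For each $\omega\in(0,1)$, a star-shaped $K$ satisfies $W(\omega,\sqrt p/4)$ provided $(R^*(K)+1)/p$ is below a constant depending only on $\omega$.*

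*Proof* Let $r\ge\sqrt p/4$, and take a maximal $(\omega r/2)$-separated subset of $K\cap B(x,r)$, of size $M$. Put $b^2=32(R^*(K)+1)/\omega^2$. We may assume $b\le\sqrt p/4$. Multiplying the points by $b/r$ gives an $(\omega b/2)$-separated subset of $K$ inside a ball of radius $b$. If $M\ge2$, Fano's inequality gives

$$R^*(K)\ge\Big(\frac{\omega b}4\Big)^2\Big(1-\frac{b^2/2+\log2}{\log M}\Big).$$

Hence $\log M\le b^2+2\log2$. Finally, $w(K\cap B(x,r))\le\omega r/2+r\sqrt{2\log M/p}$, which is at most $\omega r$ under the hypothesis. □

**Theorem 2** *Consider any sequence of problems with $\min(p,k)\to\infty$, where $k=\infty$ is allowed. Suppose that $K\subset\mathbb R^p$ is closed and star-shaped, and that $R^*(K)=o(p)$. Then*

$$\Pi_k(K)=p\,e^{-(1+o(1))\mathcal E(2)}=p\,\Pr(F_{p,k}>2)^{1+o(1)}.$$

*The same formula holds if safety is required only under normal laws of arbitrary variance (unit variance when $k=\infty$).*

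*Proof* *Upper bound.* Fix $\lambda\in(1,2)$, and choose $\omega>0$ with $\lambda<2(1-\omega)$. By Lemma 4, Theorem 1 eventually applies with $r_0=\sqrt p/4$. Under the standard normal law, the last term in Theorem 1(c) is zero if $k=\infty$, and otherwise is at most

$$3p\Pr(\chi^2_k<k/4)\le3pe^{-0.3k}\le3pe^{-\mathcal E(\lambda)}.$$

Since $\delta_0$ is arbitrary, $\Pi_k(K)\le11pe^{-\mathcal E(\lambda)}$. Let $\lambda\uparrow2$ and use (2).

*Lower bound.* Fix $\lambda\in(2,3)$. Let $\delta$ be safe under the normal laws in the statement. Let $\pi$ be a finitely supported prior on $K$, with standard normal Bayes rule $\delta_\pi$ and Bayes risk $r(\pi)$. Extend $P$ and $Q$ by drawing $\theta\sim\pi$ independently of $(Z,U)$. All estimates below are uniform in $\pi$ and $\delta$.

Under $Q$, the last term of (3) has mean zero and variance $(\lambda-1)^2\sigma^4\kappa/2\le2\kappa$. Thus, for every event $\Gamma$,

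$$Q(\Gamma)\le e^{\mathcal E(\lambda)+\kappa^{2/3}}P(\Gamma)+o(1).\tag{6}$$

Taking $\Gamma=\{F>2\}$ and using (2) and (4) shows that $\log\Pr(F>2)\sim-\mathcal E(2)$.

Next we locate $\delta_\pi$ under $Q$. Put $\zeta=E_P[\|Z\|\mathbf 1_{\{\|Z\|>3\sqrt p\}}\mid X]$. Since $P(\|Z\|>3\sqrt p)\le e^{-2p}$, we have $P(\zeta>1)\le\sqrt p\,e^{-p}$. By (2) and (6), $Q(\zeta>1)\to0$.

When $\zeta\le1$, the posterior mass outside $B(X,3\sqrt p)$ is at most $1/(3\sqrt p)$. Conditioning the posterior on that ball therefore moves its mean by at most 2. Also $Q(\|Z\|\le2\sqrt p)\to1$. Hence, with $Q$-probability tending to one,

$$\delta_\pi\text{ lies within distance 2 of }\operatorname{conv}\big(K\cap B(\theta,5\sqrt p)\big).\tag{7}$$

Under $Q$, write $Z=Z_1+Z_2$, where $Z_1\sim N_p(0,(\lambda-1)\sigma^2I)$ and $Z_2\sim N_p(0,\sigma^2I)$ are independent. Put $\theta'=\theta+Z_1$. The supremum of $Z_1^{\mathrm T}(a-\theta)$ over $a\in K\cap B(\theta,5\sqrt p)$ is nonnegative, and by Lemma 4 its mean is $o(p)$. Together with (7), this gives

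$$\|\delta_\pi-\theta'\|^2\ge\|Z_1\|^2-2Z_1^{\mathrm T}(\delta_\pi-\theta)\ge(\lambda-1)\sigma^2p-o_Q(p).$$

On the other hand, given $\theta'$, the data are normal about $(\theta',0)$ with variance $\sigma^2$. Safety and Markov's inequality give

$$Q\big(\|\delta-\theta'\|^2\le\lambda\sigma^2p/2\big)\ge1-2/\lambda.$$

Since $\lambda/2<\lambda-1$ and $\sigma^2\ge1/3$, there is $c_\lambda>0$ such that eventually $Q(\|\delta-\delta_\pi\|^2\ge c_\lambda p)\ge2c_\lambda$. By (6),

$$\sup_{\theta\in K}R_N(\theta,\delta)\ge r(\pi)+E_P\|\delta-\delta_\pi\|^2\ge r(\pi)+c_\lambda^2\,p\,e^{-\mathcal E(\lambda)-\kappa^{2/3}}.$$

By the minimax theorem, $\sup_\pi r(\pi)=R^*(K)$. Let $\lambda\downarrow2$ and use (2). □

**Corollary 1** *Assume the conditions of Theorem 2.*

*(a) If $k/p\to\infty$, and in particular if $k=\infty$, then $\Pi_k(K)=(2/e)^{p/2+o(p)}$.*

*(b) Let $k^*=4/(2\log2-1)\approx10.35$. The price tends to zero if $\liminf k/\log p>k^*$. It tends to infinity if $\limsup k/\log p<k^*$.*

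*Proof* The exponent $\mathcal E(2)$ increases with $k$. It is asymptotic to $p(1-\log2)/2$ when $k/p\to\infty$, and to $k/k^*$ when $k/p\to0$. □

## 6 General star-shaped sets

We now drop the assumption that $R^*(K)$ is small, and put $G=p-R^*(K)$.

Let $\phi_t$ be the $N_p(0,tI)$ density, and write $I(f)=\int\|\nabla f\|^2/f$. For a finitely supported prior $\pi$ on $K$, let $m=\pi*\phi_1$ and

$$y=\nabla\log m=-E[Z\mid X],\qquad T=\Delta m/m=E[\|Z\|^2-p\mid X].$$

Unless indicated otherwise, expectations and the norms $\|\cdot\|_r$ refer to $\theta\sim\pi$ and standard normal $Z$. The Bayes rule is $X+y$, with Bayes risk $p-I(m)$ (Brown 1971). Thus $I(m)\ge G$.

The following lemma is proved in the Appendix. It is the only place in this section where star-shapedness is used.

**Lemma 5** *(a) $\Pr(\|y\|^2\le G/24)\le e^{-G/108}$.*

*(b) If $G\ge2000$, and $\chi\ge0$ is $C^1$ with $E\chi^2<\infty$, then $I(\chi^2m)\ge G\|\chi\|_{3/2}^2/384$.*

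Put $\varpi(x)=\exp(-\sqrt{1+\|x\|^2})$. Let $\mathcal Z$ be the cone of nonnegative $C^1$ functions $\nu$ with $\nu+\|\nabla\nu\|=O(\varpi)$.

**Lemma 6** *There are absolute constants $c,C>0$ such that, if $G\ge2000$ and $\nu\in\mathcal Z$, then*

$$J:=\int\frac{\|\nabla(m+\nu)\|^2}{m+\frac54\nu}\ge I(m)-\varepsilon,\qquad\text{where }\ \varepsilon=\frac{Cp}G\,e^{-cG^2/p}.$$

*Proof* Assume $J<\infty$. Put

$$\chi=\sqrt{1+\nu/m}-1,\qquad H=\chi y+2\nabla\chi,\qquad u=\frac{m+\nu}{m+\frac54\nu}.$$

Then $J=E[u\|y+H\|^2]$ and $I(\chi^2m)=E\|H\|^2<\infty$. Also $0\le1-u\le\min(1/5,\chi/2)$, so

$$u\|y+H\|^2\ge\|y+H\|^2-2(1-u)(\|y\|^2+\|H\|^2)\ge\|y\|^2+2y^{\mathrm T}H+\tfrac35\|H\|^2-\chi\|y\|^2 .$$

Integration by parts gives $E[y^{\mathrm T}H]=E[\chi(\|y\|^2-2T)]$. It is justified because $\chi$ and $H$ lie in $L^2(m)$, while $y$ and $T$ have all moments. Put $\Xi=(4T-\|y\|^2)_+$. Hölder's inequality and Lemma 5(b) give

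$$J\ge I(m)-\|\chi\|_{3/2}\|\Xi\|_3+\frac G{640}\|\chi\|_{3/2}^2\ge I(m)-\frac{160}G\|\Xi\|_3^2 .$$

By Jensen's inequality, $\|T\|_6^2\le Cp$, and $Ee^{sT}\le e^{2ps^2}$ for $0\le s\le1/4$. Hence $\Pr(T>G/96)\le e^{-c'G^2/p}$ for an absolute $c'>0$. Lemma 5(a) now gives

$$\|\Xi\|_3^2\le16\|T\|_6^2\,\Pr(\Xi>0)^{1/3}\le16\|T\|_6^2\big(e^{-G/108}+e^{-c'G^2/p}\big)^{1/3}.$$

Since $G\le p$, the result follows. □

The passage from priors to an estimator below is a form of the Hodges–Lehmann duality.

**Theorem 3** *There are absolute constants $c,C>0$ with the following property. Let $K$ be closed and star-shaped with $G>0$, and let $\delta_0(X)$ be any estimator. There is a function $g$ such that, for every $1\le k\le\infty$, the estimator*

$$\delta=X+\beta\,g(X),\qquad\beta=\min\Big(1,\frac{5\|U\|^2}{4(k+2)}\Big)\quad(\beta=1\text{ if }k=\infty),$$

*is safe and satisfies, for all $\theta\in K$,*

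$$R_N(\theta,\delta)\le R_N(\theta,\delta_0)+\frac{Cp}G\,e^{-cG^2/p}+2pe^{-k/90}.$$

*In particular, $\Pi_k(K)$ is at most the sum of the last two terms.*

*Proof* If $G<2000$, take $g=0$ and enlarge $C$. Otherwise, for $\nu\in\mathcal Z$, define on the Hilbert space $L^2(\varpi\,dx;\mathbb R^p)$ the continuous concave functionals

$$L_b(g,\nu)=\int\big(2g^{\mathrm T}\nabla\nu-b\|g\|^2\nu\big),\qquad b\in\{1,5/4\}.$$

Write $\varphi_\theta=\phi_1(\cdot-\theta)$, so that $L_1(g,\varphi_\theta)=p-R_N(\theta,X+g)$. We seek $g$ such that

$$L_{5/4}(g,\nu)\ge0\quad(\nu\in\mathcal Z),\qquad L_1(g,\varphi_\theta)\ge p-R_N(\theta,\delta_0)-\varepsilon\quad(\theta\in K).\tag{8}$$

Points where $\delta_0$ has infinite risk impose no condition.

Every finite nonnegative combination of these inequalities can be met up to an arbitrarily small error. If no $\theta$ is involved, take $g=0$. Otherwise normalize the weights on the points $\theta$ to a prior $\pi$. Pointwise maximization, truncation and Lemma 6 give

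$$\sup_g\{L_1(g,m)+L_{5/4}(g,\nu)\}=J\ge I(m)-\varepsilon\ge p-\int R_N(\theta,\delta_0)\,d\pi-\varepsilon .$$

By finite-dimensional separation, any finite subfamily of (8) can be met simultaneously up to an arbitrarily small error. The relaxed inequalities define closed convex sets. The one for $\nu=\varpi$ is bounded, since $\|\nabla\varpi\|\le\varpi$. Weak compactness therefore gives a solution of (8).

For $k=\infty$, safety follows from $L_1(g,\varphi_\theta)\ge L_{5/4}(g,\varphi_\theta)\ge0$. For $k<\infty$, condition on the radius $\varrho$. Put $t(x)=(\varrho^2-\|x-\theta\|^2)_+$, regard $\beta$ as a function of $\|U\|^2$, and set

$$\nu(x)=\frac12\int_0^{t(x)}\beta(s)s^{k/2-1}ds.$$

This function is $C^1$ with compact support. Concavity of $\beta$ gives $\nu\ge\beta(t)t^{k/2}/(k+2)$, so $\frac54\nu\ge\beta(t)^2t^{k/2-1}$. Up to a positive factor, the conditional risk difference between $\delta$ and $X$ is

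$$\int_{B(\theta,\varrho)}\big\{\beta(t)^2t^{k/2-1}\|g\|^2-2g^{\mathrm T}\nabla\nu\big\}\le-L_{5/4}(g,\nu)\le0 .$$

Finally, under the standard normal law, $\beta$ is independent of $X$ and $\beta^2\le\beta$. Hence $p-R_N(\theta,\delta)\ge E[\beta]\,L_1(g,\varphi_\theta)$. We have $L_1(g,\varphi_\theta)\le p$, and Chernoff's bound gives

$$1-E\beta\le\Pr\big(\chi_k^2<\tfrac45(k+2)\big)\le e^{(k+2)/10}(5/4)^{-k/2}\le2e^{-k/90}.$$

Together with (8), this proves the risk bound. □

For matching a given estimator, the exponent $G^2/p$ is of the right order, even for balls.

**Proposition 1** *Fix $0<\tau\le1/5$. Let $k=\infty$, and let $K$ be the ball about the origin of squared radius $(1/\tau-1)p$. Then $G\ge\tau p$. There are estimators $\delta_0$ such that, as $p\to\infty$, every safe $\delta$ satisfies*

$$\sup_{\theta\in K}\{R_N(\theta,\delta)-R_N(\theta,\delta_0)\}\ge e^{-36\tau^2p-o(p)}.$$

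*Proof* The estimator $(1-\tau)X$ shows that $G\ge\tau p$. Put $s=1+12\tau$ and $n=\phi_{1/\tau}$. Draw $M=\lceil(\tau s)^{-p/2}\rceil$ independent uniform points on the sphere of squared radius $(1/\tau-s)p$.

A spherical cap whose angular radius has cosine $a\in(0,1)$ has measure $(1-a^2)^{p/2+o(p)}$. So the points can be fixed in such a way that the squared distance from $x\sim n$ to the nearest one is $sp+o(p)$ in probability. This is the usual Gaussian source code (Sakrison 1968).

Let $\pi$ be uniform on these points and let $\delta_0=X+y$. On a set $\Gamma$ of $n$-probability tending to one,

$$m/n\ge e^{-p(s-1-\log s)/2-o(p)}\ge e^{-36\tau^2p-o(p)},\qquad T\ge(12\tau-o(1))p.$$

Write $|\cdot|_n$ for the $L^2(n)$ norm. We have $T\ge-p$ everywhere and $T=\|y\|^2+\operatorname{div}y$. Integration by parts gives

$$(12\tau-o(1))p\le|y|_n^2+\sqrt{\tau p}\,|y|_n,$$

so $|y|_n\ge(3-o(1))\sqrt{\tau p}$. The same bound holds for $y\mathbf 1_\Gamma$, because $\|y(x)\|\le\|x\|+\sqrt{p/\tau}$.

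If $X+g$ is safe, averaging its risk over the prior $N_p(0,(1/\tau-1)I)$ gives $|g|_n\le2\sqrt{\tau p}$. Consequently $\int_\Gamma\|g-y\|^2n\ge(1-o(1))\tau p$, and

$$\int\|g-y\|^2m\ge e^{-36\tau^2p-o(p)}.$$

The left side is the $\pi$-average of the excess risk. □

## 7 Comments and open questions

Under the conditions of Theorem 2, the exponential order of the price depends only on $p$ and $k$. The geometry of $K$ does not affect it. Nor does protection against all spherical laws change it, once protection against an unknown normal variance is required.

Several limitations remain. The threshold $n_0$ supplied by our proof is large, and we make no claim that (5) can be computed efficiently. The estimator in Theorem 3 is not explicit. Its risk bound on $K$ concerns the standard normal law, and it is small only when $G^2/p$ and $k$ exceed suitable multiples of $\log p$. Proposition 1 concerns matching a prescribed estimator and does not bound $\Pi_k(K)$ from below. We have not determined the exact exponent of the price when $R^*(K)$ is a fixed positive fraction of $p$.

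## 8 Appendix

We use three published inequalities. Let $f$ and $n$ be probability densities on $\mathbb R^p$ with finite second moments. Write $\mathrm{KL}$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. Then

$$W_2^2(n,\phi_1)\le2\,\mathrm{KL}(n\,\|\,\phi_1)\le\int n\,\|\nabla\log(n/\phi_1)\|^2,\tag{9}$$

$$I(f*\phi_2)\le I(n)+W_2^2(f,n).\tag{10}$$

The inequalities in (9) are due to Talagrand (1996) and Gross (1975). Inequality (10) is the regularizing estimate for gradient flows, applied at time 1 to the heat equation as the flow of entropy. See Ambrosio et al. (2008, Theorems 4.3.2 and 11.2.1) and Muratori and Savaré (2020, Theorem 3.5).

**Lemma 7** *Let $\theta$ take finitely many values in the star-shaped set $K$, and let $V$ be a random vector with $L=E\,\mathrm{KL}(\mathcal L(V\mid\theta)\,\|\,\phi_1)<\infty$. The density $n$ of $\theta+V$ satisfies*

$$G\le3I(n)+6L.\tag{11}$$

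*Consequently, if $m$ is as in Sect. 6 and $\zeta$ is locally Lipschitz with $E\zeta^2<\infty$, then*

$$G\,E\zeta^2\le3I(\zeta^2m)+12E\|\nabla\zeta\|^2.\tag{12}$$

*Proof* Let $\pi'$ be the law of $\theta$. Applying (9) conditionally on $\theta$ gives $W_2^2(n,\pi'*\phi_1)\le2L$. By (10), $I(\pi'*\phi_3)\le I(n)+2L$. Now $3I(\pi'*\phi_3)$ is the Fisher information of the standard normal marginal for the prior of $\theta/\sqrt3$. That prior is on $K$, so this quantity is at least $G$. This proves (11).

For (12), we may assume that $E\zeta^2>0$ and that the right side is finite. Tilt the joint law of $(\theta,Z)$ by $\zeta(X)^2/E\zeta^2$. The second inequality of (9), applied given $\theta$, shows that $L\le2E\|\nabla\zeta\|^2/E\zeta^2$. Now use (11). □

*Proof of Lemma 5(a)* Suppose the event in question has probability $e^{-L}>0$. Add an independent standard normal vector $Z'$, and let $\tilde P$ be the joint law conditioned on the event. Its relative entropy from the original law is $L$. Put

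$$V=\frac{Z+Z'}{\sqrt2},\qquad V'=\frac{Z-Z'}{\sqrt2},\qquad\tilde X=\frac\theta{\sqrt2}+V=\frac{X+Z'}{\sqrt2}.$$

Under $\tilde P$, the vector $Z'$ is still standard normal and independent of $X$. So the density $n$ of $\tilde X$ has score $-\sqrt2\,\tilde E[Z'\mid\tilde X]$.

The event depends only on $X$. Hence $\tilde E[Z\mid X,Z']=-y(X)$, whose squared norm is at most $G/24$. Before conditioning, $V'$ is standard normal and independent of $(\theta,V)$. The chain rule for relative entropy and (9) therefore give $\tilde E\|\tilde E[V'\mid\theta,V]\|^2\le2L$.

Since $Z'=Z-\sqrt2V'$, Jensen's inequality yields $I(n)\le G/6+16L$. Apply (11) to $(\theta/\sqrt2,V)$, whose conditional relative entropy is at most $L$. We obtain $G\le G/2+54L$, that is, $L\ge G/108$. □

*Proof of Lemma 5(b)* Put $f=\chi^2m$. We may assume that $E\chi^{3/2}=1$ and $I(f)<\infty$. For $t>1$, let

$$f_t=f*\phi_{t-1},\qquad m_t=\pi*\phi_t,\qquad\psi_t=f_t^{3/4}m_t^{1/4},\qquad\Theta(t)=t^{-3/4}\int\psi_t .$$

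By Hölder's inequality and $L^1$ convergence, $\Theta(t)\to1$ as $t\downarrow1$ and $\Theta(t)\to0$ as $t\to\infty$. The heat equation gives

$$(\partial_t-\tfrac12\Delta)\psi_t=\tfrac3{32}\,\psi_t\,\|\nabla\log(f_t/m_t)\|^2 .$$

Integrate against increasing cutoffs whose Laplacians tend uniformly to zero. This shows that $\Theta$ is locally absolutely continuous and that, for almost every $t$,

$$t\Theta'(t)=\tfrac3{32}\,t^{1/4}\int\psi_t\|\nabla\log(f_t/m_t)\|^2-\tfrac34\Theta(t).$$

Since $\Theta$ falls from 1 to 0, there is such a $t$ with $\Theta:=\Theta(t)\ge1/2$ and $\Theta'(t)\le0$. At this $t$, put

$$\bar m(x)=t^{p/2}m_t(\sqrt t\,x),\qquad\bar f(x)=t^{p/2-1}f_t(\sqrt t\,x),\qquad h=\bar f/\bar m .$$

Then $\bar m$ is the marginal for the prior of $\theta/\sqrt t$, which is on $K$. Also $I(\bar f)=I(f_t)\le I(f)$. With $\bar E$ denoting expectation under $\bar m$,

$$\bar E\,h^{3/4}=\Theta,\qquad\bar E\big[h^{3/4}\|\nabla\log h\|^2\big]\le8\Theta .$$

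Let $\zeta=(h^{3/8}-1/2)_+$. Then

$$\bar E\zeta^2\ge(\sqrt\Theta-1/2)^2\ge\Theta/16,\qquad\bar E\|\nabla\zeta\|^2\le9\Theta/8.$$

Moreover, $\zeta^2\le h$ and $\|2\nabla\zeta-\zeta\nabla\log h\|\le h^{3/8}\|\nabla\log h\|$. Therefore

$$I(\zeta^2\bar m)=\bar E\,\big\|\zeta\nabla\log\bar f+2\nabla\zeta-\zeta\nabla\log h\big\|^2\le2I(f)+16\Theta .$$

Applying (12) to $\bar m$ gives $G\Theta/16\le6I(f)+62\Theta$. For $G\ge2000$, it follows that $I(f)\ge G\Theta/192\ge G/384$. □
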